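# Minimax Rates for the Spatial Autoregressive Model on Sparse Random Directed Networks without Conditional Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang and Zou (2023) obtain root-$n$ inference for the spatial autoregressive (SAR) model with a random weights matrix, assuming that the errors are independent conditionally on that matrix. We determine the cost of dropping this condition for row-normalized directed networks with bounded expected degrees, whose links are independent given latent types. Under boundedness, tail and variation conditions, the minimax rate for the spatial coefficient becomes $1/\log\log n$. If every expected out-degree is zero or lies in $[a,b]$ with $0<a<b$, the rate is $\rho^{-(1+o(1))\log n/\log\log n}$, where $\rho=(\sqrt b+\sqrt a)/(\sqrt b-\sqrt a)$. If expected out-degrees take a bounded number of values, as in block models, the rate is $n^{-1/2}$. The lower bounds apply to all estimators. They use models without regressors whose errors are independent, identically distributed, exogenous in mean and conditionally homoskedastic. The upper bounds are attained by least squares with signed degree weights, which needs no determinant, instrument or estimate of the types.

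*Keywords:* conditional independence, latent homophily, minimax lower bound, random weights matrix, spatial autoregressive model.

## 1 Introduction

The SAR model is a standard description of outcomes that interact through a network. For units $i=1,\dots,n$ it reads
$$
y=\lambda_0Wy+u,\qquad u=X\beta_0+\varepsilon, \tag{1.1}
$$
where $W$ is the weights matrix, $X$ contains the regressors and $\lambda_0$ is the spatial coefficient. The classical theory treats $W$ and $X$ as fixed (Lee, 2004).

Liang and Zou (2023) allow both to be random. They prove root-$n$ asymptotic normality of a quasi-score matching estimator and apply it to sparse directed networks. They distinguish three conditions on the errors:

- **(C1)** $\mathrm E[\varepsilon_i\mid X,W]=0$ for every $i$.
- **(C2)** The $\varepsilon_i$ are independent conditionally on $(X,W)$.
- **(C2′)** The $\varepsilon_i$ are independent.

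Their theory uses (C1), (C2) and a constant conditional variance, and they stress that (C2′) does not imply (C2). The gap matters in applications. If students befriend others whose errors have the same sign, then (C1), (C2′) and conditional homoskedasticity can all hold while (C2) fails; see Section 4.

We ask how much of the root-$n$ rate any estimator can keep without (C2). For the networks studied here, the worst-case rate falls to $1/\log\log n$. We also find the exact exponent when positive expected degrees stay away from zero, and we recover $n^{-1/2}$ for block models.

Confounding of influence with latent homophily was emphasized by Shalizi and Thomas (2011). Existing remedies specify a formation model (Goldsmith-Pinkham and Imbens, 2013; Qu and Lee, 2015), use dense networks (Johnsson and Moon, 2021; Auerbach, 2022), or use many independent networks (Jochmans, 2023). McFowland and Shalizi (2023) obtain consistency in a dynamic model when the latent types can be recovered. Recovery is generally impossible at bounded expected degree, where a positive fraction of units is isolated. Wang and Jadbabaie (2025) study a different source of slow rates, namely growing neighborhoods. To our knowledge, the literature gives no minimax rates under latent homophily for a single network of bounded expected degree.

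Several of our tools have precedents. Variation in group size identifies interactions in Lee (2007) and Graham (2008). Removing latent heterogeneity by weighting is a form of functional differencing (Bonhomme, 2012; Dhaene and Weidner, 2023). The duality between polynomial approximation and moment matching comes from Lepski et al. (1999) and Wu and Yang (2019). Li and Lunde (2026) combine node deletion with the Efron–Stein inequality to study SAR sample means at logarithmic or larger degree, and we use the same two devices.

Section 2 defines the estimator and Section 3 states the bounds. Section 4 treats a block model and Section 5 concludes. The theorems are proved in the supplementary material.

## 2 Degree-Weighted Least Squares Estimation

Let $A=(a_{ij})$ be the adjacency matrix, with zero diagonal, and let $k_i=\sum_ja_{ij}$. Put $w_{ij}=a_{ij}/k_i$, with a zero row when $k_i=0$, and write $\bar y=Wy$.

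The following motivation is made rigorous in Lemma 2. Given a unit's latent type, $k_i$ is nearly Poisson with some mean $d$. Its neighbors' outcomes are nearly independent, with some mean $m^\circ$ and variance $v^\circ$. Given also $u_i$ and $k_i=k\ge1$, the expectations of $\bar y_iu_i$ and $\bar y_i^2$ are then about
$$
m^\circ u_i\qquad\text{and}\qquad (m^\circ)^2+v^\circ/k .
$$
The confounding term does not depend on $k$, while the second expression contains $1/k$. We look for weights that cancel constants and retain $1/k$.

For a polynomial $P(x)=\sum_{k\ge1}c_kx^k$, define $\omega_P(0)=0$ and
$$
\omega_P(k)=k!\,c_k,\qquad JP(x)=\int_0^x\frac{P(s)}s\,ds=\sum_{k\ge1}\frac{c_k}kx^k .
$$
With $\mathrm{Po}_k(d)=e^{-d}d^k/k!$, we have
$$
\sum_{k\ge1}\omega_P(k)\mathrm{Po}_k(d)=e^{-d}P(d),\qquad \sum_{k\ge1}\frac{\omega_P(k)}k\mathrm{Po}_k(d)=e^{-d}JP(d). \tag{2.1}
$$
So $P$ should be small, and $JP$ large, at the values of $d$ in the population. Our estimator is
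$$
\hat\lambda(P)=\frac{\sum_i\omega_P(k_i)\,\bar y_i\,y_i}{\sum_i\omega_P(k_i)\,\bar y_i^2}, \tag{2.2}
$$
truncated to $[-1,1]$ and set to zero if the denominator vanishes. It does not use $X$. Given the weights, its cost is linear in the number of units and links.

Fix $0<a<b$, and let $T_l$ be the Chebyshev polynomial of degree $l$. We use two deterministic choices of $P$:
$$
P^{(1)}_L(x)=1-(1-x/b)^L,\qquad P^{(2)}_l(x)=x\,T_l\Big(\frac{a+b-2x}{b-a}\Big)^2 .
$$
A third choice, $\hat P_m$, minimizes $\sum_i\omega_P(k_i)$ over
$$
\Big\{P(x)=xq(x)^2:\ \deg q\le m,\ \int_0^aq^2=1\Big\}. \tag{2.3}
$$
This is a generalized eigenvalue problem of size $m+1$, related to the moment matrices of Lindsay (1989).

## 3 Theoretical Results

Fix constants $0<a<b$, $\bar\lambda\in(0,1)$, $K\ge1$, $M<\infty$ and $v_0>0$. Everything else in the model may depend on $n$.

**Assumption 1.** Model (1.1) holds with $|\lambda_0|\le\bar\lambda$. The pairs $(\xi_i,u_i)$ are independent and identically distributed (i.i.d.), with latent types $\xi_i$ in an arbitrary measurable space. Given all these pairs, the $a_{ij}$, $i\ne j$, are independent Bernoulli variables with means
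$$
d(\xi_i)\,\gamma(\xi_i,\xi_j)/n .
$$
The unknown functions satisfy $0\le d\le b$, $0\le\gamma\le K$, and $\mathrm E\gamma(\xi,\xi_2)=1$ for every $\xi$.

We call $d_i=d(\xi_i)$ the activity of unit $i$. Up to the factor $1-1/n$, it is the expected out-degree given $\xi_i$. The function $\gamma$ describes whom a unit prefers. No smoothness or rank condition is imposed, and the type may contain the error itself. Both network designs in Section 4 of Liang and Zou (2023) have this form.

**Assumption 2.** $\mathrm E[\exp(|u_1|^{1/3})\mid d_1]\le M$ almost surely.

**Assumption 3.** With $v(\xi)=\inf_c\mathrm E[\gamma(\xi,\xi_2)(u_2-c)^2]$, we have $\mathrm E[v(\xi_1)1\{d_1\ge a\}]\ge v_0$.

Assumption 2 permits tails heavier than exponential. Assumption 3 says that some active units choose among peers whose $u_j$ differ.

Let $\mathcal P$ be the class of models satisfying Assumptions 1–3. We consider two subclasses:

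- $\mathcal P_{\rm gap}$, in which $d$ takes values in $\{0\}\cup[a,b]$;
- $\mathcal P_m$, in which $d$ takes at most $m$ distinct positive values, which are unknown.

For any of these classes $\mathcal Q$, let $\mathcal Q^0$ consist of the members with no regressors, so that $u=\varepsilon$, and with
$$
\mathrm E[\varepsilon_i\mid W]=0,\qquad \mathrm E[\varepsilon_i^2\mid W]=1 .
$$
These errors satisfy every error condition in Assumption 1 of Liang and Zou (2023), except that (C2′) replaces (C2).

### 3.1 Upper Bounds

**Theorem 1.** *Fix $\vartheta\in(1/2,1)$ and $m\ge1$. There are constants $C$ and $n_0$ such that the following hold for $n\ge n_0$.*

*(i) For every model in $\mathcal P$ and every nonzero polynomial $P=\sum_{k\ge1}c_kx^k$ that is nonnegative on $[0,b]$,*
$$
\mathrm E|\hat\lambda(P)-\lambda_0|\le\frac{C}{JP(a)}\Big\{\mathrm EP(d_1)+n^{-1/2}\sum_k|c_k|(k!)^{\vartheta}\Big\}.
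$$

*(ii) For every model in $\mathcal P_m$, $\ \mathrm E|\hat\lambda(\hat P_m)-\lambda_0|\le Cn^{-1/2}$.*

The first term in (i) is the remaining confounding bias, and the second is the price of weighting rare degrees. Part (ii) needs no separation between activity levels or blocks. Neither part uses (C1).

### 3.2 A Lower Bound for All Estimators

Let $\mu$ be a probability law on $(0,b]$ with infinite support. Define $\|P\|_\mu=\int|P(x)|e^{-x}\mu(dx)$ and
$$
H_L(\mu)=\sup\big\{\|JP\|_\mu/\|P\|_\mu:\ P\ne0,\ P(0)=0,\ \deg P\le L\big\}.
$$
Taking $P(x)=x$ shows that $H_L(\mu)\ge1$. Write $\ell_n=\log n/\log\log n$.

**Theorem 2.** *Suppose $K\ge4$, $v_0\le1/6$ and $M\ge M_0$, where $M_0$ is an absolute constant. Fix $\epsilon>0$ and put $L=\lceil(1+\epsilon)\ell_n\rceil$. There is $c>0$ such that, for all large $n$ and every $\mu$ as above with $\mu([a,b])\ge1/2$, the class $\mathcal P^0$ contains two models with the following properties.*

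*(i) In both, the activity is zero with probability $1/2$ and otherwise has law $\mu$.*

*(ii) Their spatial coefficients are $c/H_L(\mu)$ and $-c/H_L(\mu)$.*

*(iii) The total variation distance between their laws of $(y,W)$ is at most $1/2$.*

The two models have the same law of types and links, so knowing the formation model would not help. The comparison of $JP$ with $P$ that governs (2.2) therefore limits every estimator.

### 3.3 Minimax Rates

Define $R_n(\mathcal Q)=\inf_{\hat\lambda}\sup_{\mathcal Q}\mathrm E|\hat\lambda-\lambda_0|$, where the infimum is over all measurable functions of the observed data.

**Theorem 3.** *Suppose $K\ge4$, $v_0\le1/6$ and $M\ge M_0$. As $n\to\infty$:*

*(i) $R_n(\mathcal P)$ and $R_n(\mathcal P^0)$ are of exact order $1/\log\log n$.*

*(ii) $R_n(\mathcal P_{\rm gap})$ and $R_n(\mathcal P^0_{\rm gap})$ are both of the form*
$$
\rho^{-(1+o(1))\log n/\log\log n},\qquad \rho=\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}.
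$$

*(iii) For fixed $m\ge1$, $R_n(\mathcal P_m)$ and $R_n(\mathcal P_m^0)$ are of exact order $n^{-1/2}$.*

*(iv) Over the members of $\mathcal P^0$ that satisfy (C2), the minimax risk is of exact order $n^{-1/2}$.*

Parts (i) and (iv) measure the value of (C2) within one class of networks. In parts (i)–(iii), adding mean exogeneity and homoskedasticity does not change the stated rate. Part (ii) shows that an arbitrarily short interval of activities, together with inactive units, rules out every polynomial rate.

Part (iv) does not follow from Liang and Zou (2023). Their Assumption 2 bounds $\sum_j\|w_{ij}\|_{L^p}$ for some $p>2$. Here $\mathrm P(w_{ij}=1)\ge c/n$ for $i\ne j$, so that sum diverges. Our results concern their error conditions on sparse exchangeable networks, and we do not impose their Assumptions 2–5.

## 4 A Block Model Example

Take no regressors, $\lambda_0=0$ and i.i.d. standard normal errors. Let $\xi_i=\operatorname{sign}(\varepsilon_i)$, $d\equiv b$ and $\gamma(\xi,\xi')=1+\chi\xi\xi'$ with $0<\chi<1$. Reversing all error signs preserves the link probabilities, which gives (C1). The magnitudes $|\varepsilon_i|$ are independent of $W$, which gives homoskedasticity. Also $v(\xi)=1-2\chi^2/\pi>1/3$. So, with the constants of Theorem 3, the model belongs to $\mathcal P_1^0$.

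With $S=I-\lambda W$, quasi-score matching maximizes
$$
g_n(\lambda)=2\log\operatorname{tr}(S^\top S)-\log\|S^\top Sy\|^2
$$
over a compact set with zero in its interior. Summing Lemma 2 over $k$ gives
$$
g_n'(0)=\frac{4y^\top Wy}{y^\top y}\ \xrightarrow{\ \mathrm P\ }\ \frac{8\chi(1-e^{-b})}\pi>0 .
$$
By Lemma 1, the polynomials $n^{-1}\operatorname{tr}(S^\top S)$ and $n^{-1}\|S^\top Sy\|^2$ have coefficients of order $O_{\mathrm P}(1)$. Their constant terms tend to one. With probability tending to one, $g_n'$ thus has no zero in any given shrinking neighborhood of the origin, so quasi-score matching is inconsistent.

By contrast, $\hat\lambda(\hat P_1)$ has risk $O(n^{-1/2})$. If $b$ is known, so does (2.2) with $P(x)=x(x-b)^2$. This choice gives weights $b^2$, $-4b$ and $6$ to units with one, two and three nominations.

## 5 Conclusion

On the directed networks considered here, conditional independence separates the rate $n^{-1/2}$ from the rate $1/\log\log n$. A bounded number of activity levels restores the root-$n$ rate without it.

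The lower bounds are worst-case statements. Their models vary with $n$, contain inactive units and have no instruments; a valid and relevant instrument can change the rate. We have not treated undirected links or limiting distributions.

## Supplementary Material

Constants $c,C>0$ may depend on the fixed constants and on stated exponents. They do not depend on $n$, $k$, $L$ or the model. Throughout, $n$ is large. Absolute values, powers and inequalities for vectors are entrywise, and $\circ$ is the entrywise product.

### S.1 Technical Lemmas

Put $\kappa=bK$ and $\gamma_{ij}=\gamma(\xi_i,\xi_j)$. Using independent uniform variables $U_{ij}$, $i\ne j$, realize
$$
a_{ij}=1\{U_{ij}\le d_i\gamma_{ij}/n\}\le a^*_{ij}=1\{U_{ij}\le\kappa/n\}.
$$
Let $A^*=(a^*_{ij})$, with zero diagonal, and let $R=\sum_{t\ge0}\bar\lambda^tW^t$.

Call a random vector $\alpha$ *tame* if, for each $p\ge1$, $n^{-1}\sum_i\mathrm E|\alpha_i|^p$ is bounded uniformly over $n$ and the models. Sums and entrywise products of tame vectors are tame. For an exchangeable tame vector, each coordinate has bounded moments of all orders.

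**Lemma 1.** *The matrices $W$, $R$, $A^*$ and their transposes map tame vectors to tame vectors. Moreover, $\mathrm E\operatorname{tr}(W^t)\le\kappa t$ for $t\ge1$.*

*Proof.* Condition on the types. Fix a node $i$ and integers $p,t\ge1$. Given $A$, run $p$ independent walks with transition matrix $W$ and uniform starting points, killed at zero rows. The probability that all are at $i$ at time $t$ is $n^{-p}\mathrm E\{\sum_l(W^t)_{li}\}^p$.

Reveal the walks one after another, step by step, without revealing $A$. The likelihood of a history is proportional to the product of $a_{lj}/k_l$ over its steps $(l,j)$. It is nonincreasing in each entry of $A$ that has not been traversed. Since the entries are independent, an untraversed link is present with conditional probability at most $\kappa/n$.

For the current walk, let $\mathcal V$ consist of $i$ and the nodes visited by earlier walks, so $|\mathcal V|\le p(t+1)$. To end at $i$, the walk must start in $\mathcal V$ or enter it. Its first entrance uses an untraversed link. Its conditional probability of ending at $i$ is therefore at most $p(t+1)(1+\kappa t)/n$. Hence
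$$
\Big\|\sum_l(W^t)_{li}\Big\|_{L^p}\le p(t+1)(1+\kappa t).
$$
Summing against $\bar\lambda^t$ shows that the column sums of $R$ are tame. Likewise, the first return of a walk started at $i$ uses an untraversed link, so $\mathrm E(W^t)_{ii}\le\kappa t/n$.

Now let $Q\ge0$ have row sums bounded by a constant, and let its vector $s$ of column sums be tame. Jensen's inequality gives
$$
\sum_i(Q|\alpha|)_i^p\le C\sum_js_j|\alpha_j|^p,\qquad \sum_j(Q^\top|\alpha|)_j^p\le\sum_i|\alpha_i|^p(Qs^{p-1})_i .
$$
The first bound shows that $Q$ preserves tameness, and the second then shows it for $Q^\top$. This covers $R$. It also covers $W$ and the row normalization of $A^*$, whose column sums are at most the binomial in-degrees of $A^*$. Multiplying by the tame out-degrees of $A^*$ covers $A^*$ and its transpose. ∎

Delete node 1, renormalize the remaining rows, and let $y^\circ$ solve the resulting SAR system. Denote its matrices by $W^\circ$ and $R^\circ$. This system is independent of $(\xi_1,u_1)$ and of the first row and column of $U$. The proof of Lemma 1 applies to it, so $y^\circ$ is tame. Define
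$$
m^\circ=\frac1n\sum_{j\ge2}\gamma_{1j}y_j^\circ,\qquad v^\circ=\frac1n\sum_{j\ge2}\gamma_{1j}(y_j^\circ-m^\circ)^2 .
$$

**Lemma 2.** *Fix $\theta\in(0,1/2)$. Let $(\varphi_i,\varphi^\circ)$ be one of the pairs $(1,1)$, $(\bar y_iu_i,\ m^\circ u_1)$ and $(\bar y_i^2,\ (m^\circ)^2+v^\circ/k)$. For all $k\ge1$,*
$$
\Big\|\frac1n\sum_i1\{k_i=k\}\varphi_i-\mathrm E[\mathrm{Po}_k(d_1)\varphi^\circ]\Big\|_{L^2}\le Cn^{-1/2}(k!)^{-\theta}.
$$
*In addition, $\mathrm E[v^\circ1\{d_1\ge a\}]\ge c$.*

*Proof.* Let $e_i=1\{\sum_ja^*_{ij}\ge k\}$, so that $\mathrm Ee_i\le\kappa^k/k!$. Factors $C^k$ can be absorbed into an arbitrarily small power of $k!$. Define
$$
\alpha=\mathbf 1+|u|+|y|+A^*|y|,\qquad \Gamma=(I+A^*)^\top\alpha,\qquad \Phi=(I+A^*)^\top R^\top(e\circ\alpha).
$$
Since $|y|\le R|u|$, these vectors are tame, uniformly in $k$. They are also exchangeable.

*Step 1: variance.* Resample the block $(\xi_i,u_i,(U_{ij})_j)$ and mark the new system by primes. The set $V_i=\{i\}\cup\{l:a^*_{li}=1\}$ is unchanged, and so are the rows of $W$ outside it. For $l\ne i$, row $l$ of $A^*$ is unchanged, so $|((W'-W)y)_l|\le2\alpha_l$. At $i$, the changes in $y_i$ and $\bar y_i$ are at most $\alpha_i+\alpha_i'$. With $z=(\alpha+\alpha')\circ1_{V_i}$, we get
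$$
|y'-y|\le\bar\lambda W'|y'-y|+2z,\qquad |\bar y'-\bar y|\le W'|y'-y|+2z .
$$
Thus $|\bar y'-\bar y|\le CR'z$. Exchanging the two systems also gives $|\bar y'-\bar y|\le CRz$.

Let $T=\sum_l1\{k_l=k\}\varphi_l$. Separating $V_i$ from its complement,
$$
\begin{aligned}
|T'-T|&\le\sum_{l\in V_i}(e_l\alpha_l^2+e_l'\alpha_l'^2)+C(e\circ\alpha)^\top Rz+C(e'\circ\alpha')^\top R'z\\
&\le C(\Phi_i+\Phi_i')(\Gamma_i+\Gamma_i').
\end{aligned}
$$
For any $\epsilon\in(0,1)$, exchangeability and Hölder's inequality give
$$
\mathrm E\Phi_i=\mathrm E\big[e_1\alpha_1\{R(I+A^*)\mathbf 1\}_1\big]\le C(\mathrm Ee_1)^{1-\epsilon}.
$$
A second use of Hölder's inequality gives $\mathrm E[\Phi_i^2(\Gamma_i+\Gamma_i')^2]\le C(\mathrm E\Phi_i)^{1-\epsilon}$. The Efron–Stein inequality bounds $\operatorname{Var}T$ by half the sum over $i$ of $\mathrm E(T'-T)^2$. For small $\epsilon$, this yields $\operatorname{Var}(T/n)\le Cn^{-1}(k!)^{-2\theta}$.

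*Step 2: feedback.* We have $\mathrm ET/n=\mathrm E[1\{k_1=k\}\varphi_1]$. Put $\tilde y=\sum_{j\ge2}w_{1j}y_j^\circ$. Deleting node 1 changes only the rows in $V_1$. Subtracting the two systems gives $|y-y^\circ|\le2R^\circ(\alpha\circ1_{V_1})$ on the nodes $2,\dots,n$. Hence
$$
|\bar y_1-\tilde y|\le2Z\Gamma_1,\qquad Z=\sum_{j,l\ge2}w_{1j}R^\circ_{jl}a^*_{l1}\le\frac1{1-\bar\lambda}.
$$
Using $w_{1j}\le a^*_{1j}$ and independence, $\mathrm EZ\le C/n$. So $\|Z\|_{L^2}\le Cn^{-1/2}$. Replacing $\bar y_1$ by $\tilde y$ changes the expectation by at most $C\,\mathrm E[e_1Z\Gamma_1^2]$. By Hölder's inequality, this is at most $Cn^{-1/2}(k!)^{-\theta}$.

*Step 3: Poisson approximation.* Condition on everything except the first row of $U$. Put $p_j=d_1\gamma_{1j}/n$, $\bar\gamma=n^{-1}\sum_{j\ge2}\gamma_{1j}$ and $\tau=|\bar\gamma-1|+1/n$. Unconditionally, $\|\tau\|_{L^2}\le Cn^{-1/2}$.

For complex $w$, we have $|1+w-e^w|\le|w|^2e^{|w|}$. Telescoping the product gives, for complex $\zeta$,
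$$
\Big|\prod_j\{1+p_j(\zeta-1)\}-e^{d_1(\zeta-1)}\Big|\le C\tau e^{C|\zeta|},
$$
also when one or two factors are omitted. Apply Cauchy's estimate on $|\zeta|=\max(r,1)$. The probability that the corresponding Bernoulli sum equals $r$ is then within $\tau C^{r+1}/r!$ of $\mathrm{Po}_r(d_1)$.

Let $s^\circ=n^{-1}\sum_j\gamma_{1j}(y_j^\circ)^2$. On $\{k_1=k\}$ we have $\tilde y=k^{-1}\sum_ja_{1j}y^\circ_j$. Expanding this sum, the conditional means of $1\{k_1=k\}\tilde y$ and $1\{k_1=k\}\tilde y^2$ are
$$
\frac{d_1m^\circ\mathrm{Po}_{k-1}(d_1)}k=m^\circ\mathrm{Po}_k(d_1)
$$
and
$$
\frac{d_1s^\circ\mathrm{Po}_{k-1}(d_1)+d_1^2(m^\circ)^2\mathrm{Po}_{k-2}(d_1)}{k^2}=\Big\{(m^\circ)^2+\frac{s^\circ-(m^\circ)^2}k\Big\}\mathrm{Po}_k(d_1),
$$
where $\mathrm{Po}_{-1}=0$, up to errors of at most $\tau(C^k/k!)\{1+n^{-1}\sum_j(y_j^\circ)^2\}$. Also $v^\circ=s^\circ-(m^\circ)^2+(\bar\gamma-1)(m^\circ)^2$. Multiplying by $u_1$ where needed and taking expectations proves the first assertion.

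*Step 4: variation.* Let $\iota_j$ indicate that row $j$ of $A^*$ is zero. These indicators are i.i.d., independent of all $(\xi_l,u_l)$, with mean $p_0\ge e^{-2\kappa}$. When $\iota_j=1$, we have $y_j^\circ=u_j$. Hence
$$
v^\circ\ge S_2-2m^\circ S_1+(m^\circ)^2S_0,\qquad S_r=\frac1n\sum_{j\ge2}\gamma_{1j}\iota_ju_j^r .
$$
Each $S_r$ is within $Cn^{-1/2}$ in $L^2$ of $p_0\mathrm E[\gamma_{12}u_2^r\mid\xi_1]$. After this substitution the quadratic is at least $p_0v(\xi_1)$, whatever the value of $m^\circ$. Since $\|m^\circ\|_{L^4}\le C$, we obtain $\mathrm E[v^\circ1\{d_1\ge a\}]\ge p_0v_0-Cn^{-1/2}$. ∎

### S.2 Proof of Theorem 1

Let $B_n(P)$, $N_n(P)$ and $D_n(P)$ be the averages of $\omega_P(k_i)\varphi_i$ for $\varphi_i=1$, $\bar y_iu_i$ and $\bar y_i^2$. By (2.1) and Lemma 2 with $\theta=1-\vartheta$, they are within $Cn^{-1/2}\sum_k|c_k|(k!)^\vartheta$ in $L^2$ of
$$
B(P)=\mathrm E[e^{-d_1}P(d_1)],\qquad N(P)=\mathrm E[e^{-d_1}P(d_1)m^\circ u_1],
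$$
$$
D(P)=\mathrm E\big[e^{-d_1}\{(m^\circ)^2P(d_1)+v^\circ JP(d_1)\}\big].
$$
Suppose $P\ge0$ on $[0,b]$. Then $JP$ is nonnegative and nondecreasing there, so $D(P)\ge c\,JP(a)$. Next, $|m^\circ|\le Kn^{-1}\sum_j|y_j^\circ|$, and this bound is independent of $(\xi_1,u_1)$. Assumption 2 therefore gives $|N(P)|\le CB(P)$.

Before truncation, $\hat\lambda(P)-\lambda_0=N_n(P)/D_n(P)$. Separating the cases $|D_n-D|\le D/2$ and $|D_n-D|>D/2$ gives
$$
|\hat\lambda(P)-\lambda_0|\le\frac{2|N_n(P)|+4|D_n(P)-D(P)|}{D(P)}. \tag{S.1}
$$
Taking expectations proves (i).

The polynomials in (2.3) have bounded degree, bounded coefficients and $JP(a)=1$. Let $\Delta$ be the supremum over them of $|B_n-B|+|N_n-N|+|D_n-D|$. Lemma 2 for $k\le2m+1$ gives $\mathrm E\Delta\le Cn^{-1/2}$. In $\mathcal P_m$, some admissible $q$ vanishes at all positive activities, and its polynomial has $B(P)=0$. Thus $B(\hat P_m)\le2\Delta$, and (S.1) bounds the error by $C\Delta$. This proves (ii). ∎

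### S.3 Proof of Theorem 2

Write $H=H_L(\mu)$.

*Step 1: a base density.* We construct an even positive density $f$ with unit variance such that
$$
f(x)\le Ce^{-c|x|^{1/2}},\qquad |f^{(r)}|\le C_0^rf\quad(r\ge1), \tag{S.2}
$$
with absolute constants.

Let $\operatorname{sinc}x=\frac12\int_{-1}^1e^{itx}dt$. Integration by parts gives $|\operatorname{sinc}^{(r)}x|\le\min(1,2/|x|)$ for every $r\ge0$. The product $h(x)=\prod_{j\ge1}\operatorname{sinc}^2(xj^{-3/2})$ converges locally uniformly in the complex plane. Since $2\sum_jj^{-3/2}<6$, Leibniz's rule gives, for real $x$,
$$
|h^{(r)}(x)|\le6^r\prod_j\min(1,2j^{3/2}/|x|)^2\le C6^re^{-c|x|^{2/3}} .
$$
Let $g(x)=e^{-|x|^{1/2}}$. The ratio $g(x-s)/g(x)$ lies between $e^{-|s|^{1/2}}$ and $e^{|s|^{1/2}}$. Therefore $h*g\ge cg$ and $|(h*g)^{(r)}|\le C6^rg$. Normalizing and rescaling $h*g$ gives $f$.

By (S.2), $f$ equals its Taylor series about every point, and $|\log\{f(x+s)/f(x)\}|\le C_0|s|$.

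*Step 2: latent variables that imitate a neighborhood average.* For integers $k_+,k_-\ge0$, put $k=k_++k_-$ and $z=(k_+-k_-)/k$, with $z=0$ if $k=0$. Define
$$
\Lambda(t)=(1+t)^{k_+}(1-t)^{k_-},\qquad \langle G\rangle=\frac12\int_{-1}^1\!\int G(x,t)\,x^ke^{-x}\Lambda(t)\,\mu(dx)\,dt .
$$
We claim that there are functions $G_r$, not depending on $k_\pm$, with $G_0=1$ and
$$
|G_r|\le(3H)^rr!,\qquad G_r(x,-t)=(-1)^rG_r(x,t),\qquad \langle G_r\rangle=z^r\langle1\rangle\ \text{ for }1\le k\le L. \tag{S.3}
$$

We have $(1-t^2)\Lambda'=k(z-t)\Lambda$. For $k\ge1$ and any polynomial $q$, integration by parts gives
$$
z\int_{-1}^1\Lambda q=\int_{-1}^1\Lambda\big[tq-k^{-1}\{(1-t^2)q\}'\big].
$$
Define $q_0=1$ and $q_{r+1}(t,w)=tq_r-w\,\partial_t\{(1-t^2)q_r\}$. By induction, $\int\Lambda\,q_r(t,1/k)\,dt=z^r\int\Lambda$. The polynomial $q_r$ has degree at most $r$ in each variable and parity $(-1)^r$ in $t$. Passing from $q_r$ to $q_{r+1}$ multiplies the sum of absolute coefficients by at most $2r+3$. That sum is therefore at most $3^rr!$ for $q_r$.

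On polynomials of degree at most $L$ vanishing at zero, the functional $P\mapsto\int J^sP\,e^{-x}d\mu$ has norm at most $H^s$ with respect to $\|\cdot\|_\mu$. By the Hahn–Banach theorem and $L^1$–$L^\infty$ duality, there is $\psi_s$ with $|\psi_s|\le H^s$ and
$$
\int x^k\psi_s(x)e^{-x}d\mu=k^{-s}\int x^ke^{-x}d\mu\qquad(1\le k\le L).
$$
Take $\psi_0=1$. Replacing each power $w^s$ in $q_r$ by $\psi_s(x)$ defines $G_r$ and proves (S.3).

*Step 3: the two models.* Let $\delta=\eta/(C_0H)$, where $\eta>0$ is a small constant ensuring $\delta\le\bar\lambda$. The spatial coefficient is $\lambda=\delta$ or $\lambda=-\delta$. There are two kinds of unit, each with probability $1/2$.

- A *leader* has activity zero and a uniform sign $s\in\{-1,1\}$. Its error equals $s$.
- A *follower* has activity $x\sim\mu$ and an independent preference $t$, uniform on $[-1,1]$.

A follower's error has conditional density
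$$
f_\lambda(e\mid x,t)=\sum_{r\ge0}\frac{1-r(r-1)/2}{r!}\,\lambda^rG_r(x,t)f^{(r)}(e). \tag{S.4}
$$
Set $\gamma=2(1+ts)$ from a follower to a leader, $\gamma=0$ between followers, and $\gamma=1$ from a leader to any unit. Then $\gamma\le4$ and $\mathrm E\gamma(\xi,\xi_2)=1$.

By (S.2) and (S.3), for small $\eta$,
$$
|f_\lambda/f-1|\le\sum_{r\ge1}r^2(3\eta)^r\le C\eta\le1/2 .
$$
Since $\int f^{(r)}=0$ for $r\ge1$, (S.4) is a density. Assumption 2 holds with an absolute constant $M_0$, which we take large enough to cover standard normal errors as well. A follower has $v(\xi)=1-t^2$, so the expectation in Assumption 3 is at least $\frac12\cdot\frac12\cdot\frac23=\frac16$.

We have $\int e^2f^{(r)}(e)\,de=0$ for $r=1$ and $r\ge3$, and the coefficient of the term $r=2$ in (S.4) is zero. Hence $\mathrm E[\varepsilon_i^2\mid\xi_i]=1$ for every type, which gives $\mathrm E[\varepsilon_i^2\mid W]=1$.

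Moreover, $f_\lambda(-e\mid x,-t)=f_\lambda(e\mid x,t)$. Reversing all signs, preferences and errors preserves their joint law and all link probabilities. So $(\varepsilon,W)$ and $(-\varepsilon,W)$ have the same law, and $\mathrm E[\varepsilon_i\mid W]=0$. Both models belong to $\mathcal P^0$.

*Step 4: an exact cancellation.* A leader's outcome is its sign. A follower linked to $k_+$ positive and $k_-$ negative leaders thus has outcome $y=\lambda z+e$. For $1\le k\le L$, (S.3) and Taylor's formula give
$$
\begin{aligned}
\big\langle f_\lambda(y-\lambda z\mid\cdot,\cdot)\big\rangle
&=\langle1\rangle\sum_{r\ge0}\frac{1-r(r-1)/2}{r!}(\lambda z)^rf^{(r)}(y-\lambda z)\\
&=\langle1\rangle\Big\{f(y)-\frac{\lambda^2z^2}2f''(y)\Big\}.
\end{aligned}
\tag{S.5}
$$
This is the same for $\lambda=\delta$ and $\lambda=-\delta$. When $k=0$, the odd terms of (S.4) vanish on integrating over $t$. So the left side of (S.5) agrees under the two models in that case too.

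*Step 5: the finite network.* Reveal which units are followers, positive leaders and negative leaders. These labels have the same law in both models, and revealing them can only increase the total variation distance. Let $n_\pm$ be the numbers of leaders of each sign. Given the labels, the leaders' data are fixed and the followers' pairs (row, outcome) are i.i.d.

At a specified set of leaders with counts $k_\pm$ and an outcome $y$, a follower's density is
$$
p_\lambda=(2/n)^k\big\langle F\,f_\lambda(y-\lambda z\mid\cdot,\cdot)\big\rangle,\qquad
F(x,t)=e^x\prod_{\pm}\Big(1-\frac{2x(1\pm t)}n\Big)^{n_\pm-k_\pm}.
$$
Put $\sigma=(|n_+-n/4|+|n_--n/4|+L)/n$, which is bounded. For $k\le L$, expanding the logarithm gives $|\log F|\le C\sigma$. Thus $F\ge c$ and $|F-1|\le C\sigma$. Steps 1 and 3 also give
$$
|f_\lambda(y-\lambda z\mid x,t)-f(y)|\le C\eta f(y).
$$
By Step 4, we may replace $F$ by $F-1$ in the difference $p_\delta-p_{-\delta}$. For small $\eta$ it follows that
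$$
|p_\delta-p_{-\delta}|\le C\eta\sigma\,p_{-\delta}\qquad(k\le L).
$$
The event $k>L$ has conditional probability at most $(4b)^L/L!$ under either model. Therefore
$$
\int(\sqrt{p_\delta}-\sqrt{p_{-\delta}})^2\le C\eta^2\sigma^2+2(4b)^L/L! .
$$
Squared Hellinger distance is subadditive over products, and Hellinger distance dominates total variation. Averaging over the labels bounds the total variation distance between the models by
$$
\big\{C\eta^2n\mathrm E\sigma^2+2n(4b)^L/L!\big\}^{1/2}.
$$
Here $n\mathrm E\sigma^2\le C$ and $L!/(4b)^L=n^{1+\epsilon+o(1)}$. The bound is $C\eta+o(1)$, which is at most $1/2$ for small $\eta$ and large $n$. ∎

### S.4 Proof of Theorem 3

*Lower bounds.* If two models have coefficients $2\delta$ apart and total variation distance at most $1/2$, every estimator has risk at least $\delta/2$ in one of them. For (i) and (ii), it therefore suffices to bound $H_L(\mu)$ in Theorem 2.

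We use two classical inequalities. For $0<s<b$ and a polynomial $Q$ of degree at most $L$,
$$
\max_{[0,b]}|Q|\le\Big(\frac{\sqrt b+\sqrt s}{\sqrt b-\sqrt s}\Big)^L\max_{[s,b]}|Q|,\qquad \max_{[s,b]}|Q|\le\frac{8L^2}{b-s}\int_s^b|Q| . \tag{S.6}
$$
The first follows from the extremal growth of Chebyshev polynomials. The second follows from Markov's inequality $\max_{[s,b]}|Q'|\le2L^2(b-s)^{-1}\max_{[s,b]}|Q|$; see Rivlin (1990) for both tools. Writing $P=xQ$, we also have $\|JP\|_\mu\le\int_0^b|Q|$.

For (i), put $s=b/L^2$. Let $\mu$ be the equal mixture of the uniform law on $[a,b]$ and the law with density $1/(2x\log L)$ on $[s,b]$. The first factor in (S.6) is $\{(L+1)/(L-1)\}^L\le9$. Hence
$$
\int_0^b|Q|\le s\max_{[0,b]}|Q|+\int_s^b|Q|\le C\int_s^b\frac{|P(x)|}x\,dx\le C(\log L)\|P\|_\mu .
$$
Thus $H_L(\mu)\le C\log L$, and $R_n(\mathcal P^0)\ge c/\log\log n$.

For (ii), let $\mu$ be uniform on $[a,b]$. Taking $s=a$ in (S.6) gives $H_L(\mu)\le CL^2\rho^L$. Hence $R_n(\mathcal P^0_{\rm gap})\ge\rho^{-(1+\epsilon+o(1))\ell_n}$ for every $\epsilon>0$.

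For (iii) and (iv), take $d\equiv b$, $\gamma\equiv1$ and standard normal errors independent of $W$. These models lie in $\mathcal P_1^0$ and satisfy (C2). For $0<\delta\le1/2$, the Kullback–Leibler divergence from the model with coefficient $0$ to the one with coefficient $\delta$ is
$$
\mathrm E\Big[\sum_{t\ge2}\frac{\delta^t}t\operatorname{tr}(W^t)+\frac{\delta^2}2\operatorname{tr}(W^\top W)\Big]\le2n\delta^2 .
$$
Pinsker's inequality with $\delta=n^{-1/2}/2$ gives the lower bound $cn^{-1/2}$.

*Upper bounds.* For (i), use $P=P_L^{(1)}$ with $L=\lceil\sqrt{\log n}\rceil$. Then $0\le P\le1$ on $[0,b]$, and $\sum_k|c_k|k!\le L!(1+1/b)^L=n^{o(1)}$. Also $P\ge1-e^{-1}$ on $[b/L,b]$, so $JP(a)\ge(1-e^{-1})\log(aL/b)$. Theorem 1 gives risk at most $C/\log\log n$ on $\mathcal P$.

For (ii), fix $\epsilon\in(0,1)$ and use $P=P_l^{(2)}$ with $l=\lfloor(1-\epsilon)\ell_n/2\rfloor$. Then $P\le b$ on $\{0\}\cup[a,b]$, and the Chebyshev recurrence gives $\sum_k|c_k|\le C^l$. Choose $\vartheta\in(1/2,1)$ with $\vartheta(1-\epsilon)<1/2$. Since $(2l+1)!=n^{1-\epsilon+o(1)}$, the expression in braces in Theorem 1(i) is bounded.

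For $w\ge1$ we have $T_l(w)\ge(w+\sqrt{w^2-1})^l/2$. At $w=(a+b)/(b-a)$ the base equals $\rho$. Integrating over small neighborhoods of $x=0$ gives $JP(a)\ge\rho^{2l(1-o(1))}$. The risk on $\mathcal P_{\rm gap}$ is thus at most $\rho^{-(1-\epsilon-o(1))\ell_n}$. Letting $\epsilon$ decrease to zero in both bounds proves (ii).

The upper bound in (iii) is Theorem 1(ii).

For (iv), take $P(x)=x$. The assumptions give $\mathrm E[\varepsilon\varepsilon^\top\mid W]=I$. By Lemma 1,
$$
|\mathrm EN_n(P)|\le\frac1n\sum_{t\ge1}\bar\lambda^{t-1}\mathrm E\operatorname{tr}(W^t)\le\frac Cn .
$$
Lemma 2 then gives $\|N_n(P)\|_{L^2}\le Cn^{-1/2}$, and (S.1) gives risk at most $Cn^{-1/2}$. ∎
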